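\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A simple proof of the Gaunt--Merkle bounds for the mode of the generalized hyperbolic distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
Gaunt and Merkle bounded the mode of the generalized hyperbolic distribution with $0<\beta<\alpha$ by appealing to four inequalities for ratios of modified Bessel functions. We give a short proof of their theorem that assumes none of these inequalities and uses no differential equation. After a change of scale, the equation for the mode says that a certain convex integral takes equal values at two points. Their two-sided bound then follows from an integration by parts, and both refinements of it follow from the inequality $\sinh u>u$, $u>0$. The equality cases, the reversed inequalities and the variance-gamma case are covered at the same time. The limiting forms of the mode and the optimality of the constants follow from the same equation and the standard asymptotics of $K_\nu$.
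\end{abstract}

\noindent{\bf Keywords:} Generalized hyperbolic distribution; variance-gamma distribution; mode; inequality; normal variance-mean mixture

\noindent{\bf AMS 2020 Subject Classification:} Primary 60E05; 60E15

\section{Introduction}

The generalized hyperbolic (GH) distribution $GH(\lambda,\alpha,\beta,\delta,0)$, with its location parameter set to zero, has density
\begin{equation}\label{pdf}
p(x)=\frac{(\gamma/\delta)^\lambda}{\sqrt{2\pi}K_\lambda(\delta\gamma)}\,\e^{\beta x}\bigg(\frac{\sqrt{\delta^2+x^2}}{\alpha}\bigg)^{\lambda-1/2}K_{\lambda-1/2}\big(\alpha\sqrt{\delta^2+x^2}\big),\quad x\in\mathbb{R}.
\end{equation}
Here $\gamma=\sqrt{\alpha^2-\beta^2}$ and $K_\nu$ is the modified Bessel function of the second kind; Appendix \ref{app} lists everything about $K_\nu$ that we use. We allow $\delta>0$, $\lambda\in\mathbb{R}$, and also the limiting case $\delta=0$, $\lambda>0$, which is the variance-gamma (VG) distribution. In the latter case $p(0)$ means $\lim_{x\to0}p(x)$, which may be infinite. We take $0<\beta<\alpha$. Changing the sign of $\beta$ reflects the distribution, and the boundary case $\beta=\alpha$ is treated in Section \ref{further}.

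The family goes back to Barndorff-Nielsen \cite{bn77}. Each of its members has a unique mode $M$ (see Yu \cite{yu}), but explicit formulas for $M$ are known only for special parameter values. The main result of Gaunt and Merkle \cite[Theorem 2.1]{gm} gives a two-sided bound for $M$ and two refinements of it, together with limiting forms which show that the constants are best possible. The VG case is reviewed in \cite{fgs}, and Gaunt and Ouimet \cite{go} have recently used the bounds to prove the mode-median-mean inequality for the GH distribution.

The proof in \cite{gm}, which is the only one we know of, inserts four bounds for $K_{\nu-1}/K_\nu$ into the equation $p'(M)=0$ and solves the four resulting inequalities in radicals. The analytic work lies in the bounds for the ratio. Two of them come from a Tur\'an-type inequality (Laforgia and Natalini \cite{ln}), and the two finer ones from Segura's study \cite{segura} of the Riccati equation satisfied by the ratio. The most economical treatment known to us is that of Ruiz-Antol\'in and Segura \cite[Theorems 1, 7 and 8]{rs}. It combines a comparison theorem for Riccati equations, the monotonicity of their characteristic roots, and the behaviour at infinity of the derivatives of the solutions.

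In this paper we work directly at the mode. We write $p$ as a normal variance-mean mixture \cite{bks} and measure the mixing variable in units of $M/\beta$. This has two effects. First, the Riccati analysis can be replaced by the observation that a continuous function with zero integral has a zero (Lemma \ref{lem}). Second, $M$ appears as the root of a quadratic, already in the form of the bounds, so that no inequalities in radicals remain to be solved. Unimodality is not needed either, since the argument applies to any point at which $p$ is maximal.

Several ingredients have precedents. Yu \cite{yu} differentiates the mixture integral and determines when $M=0$. The same integral appears in \cite[Lemma 3.3]{go}, where it is used together with the known ratio bounds. Our convexity step is a form of the argument of \cite{ln}, with ordinary convexity in place of the Tur\'an inequality, and the idea of lowering the order by one to get a further bound is from \cite[Section 3.2]{segura}. Comparing an integrand with its reflection is a familiar device in the study of medians; see \cite{vz} and \cite[Lemma 3.2]{go}. Our contribution is the rescaling at the mode and the proof of Lemma \ref{lem}, neither of which we have seen elsewhere.

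\section{Inequalities for the mode}

For $A,B>0$ and $s\in\mathbb{R}$, let
\[
L_{A,B}(s)=\int_0^\infty w^{s-1}\e^{-(Aw+B/w)/2}\dd w.
\]
This is a positive and strictly convex function of $s$, because $s\mapsto w^s$ is strictly convex for $w\neq1$. Rescaling $w$ gives
\begin{equation}\label{scale}
L_{cA,B/c}(s)=c^{-s}L_{A,B}(s),\quad c>0,
\end{equation}
and integrating the derivative of $w^s\e^{-(Aw+B/w)/2}$ over $(0,\infty)$ gives
\begin{equation}\label{parts}
AL_{A,B}(s+1)-BL_{A,B}(s-1)=2sL_{A,B}(s).
\end{equation}
We need one further fact. Throughout, $\sgn 0=0$.

\begin{lemma}\label{lem}
Let $A,B>0$ and $\nu\in\mathbb{R}$. If $L_{A,B}(\nu+1/2)=L_{A,B}(\nu-1/2)$, then
\[
\sgn(2\nu-A+B)=\sgn\nu.
\]
\end{lemma}

\begin{proof}
In the integral for $L_{A,B}(\nu+1/2)-L_{A,B}(\nu-1/2)$, put $w=\e^u$ and pair $u$ with $-u$. Since $A\e^u+B\e^{-u}=(A+B)\cosh u+(A-B)\sinh u$, we get
\[
0=4\int_0^\infty \e^{-\frac{A+B}{2}\cosh u}\,\sinh\Big(\frac u2\Big)\sinh\Big(\nu u-\frac{A-B}{2}\sinh u\Big)\dd u.
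\]
The last factor must therefore vanish at some $u>0$. At that point $2\nu-A+B=2\nu(1-u/\sinh u)$, and $u<\sinh u$.
\end{proof}

\subsection{The mode of the generalized hyperbolic distribution}

Put $\theta=\beta/\gamma^2$ and $\sigma=1/\gamma$, and define
\begin{align*}
b_a&=\theta\Big[\lambda-a+\sqrt{(\lambda-a)^2+\delta^2\gamma^2}\Big],\quad a\in\mathbb{R},\\
\Delta&=(\lambda-1)^2+\gamma^2\Big(\delta^2+\frac{3-2\lambda}{\alpha^2}\Big)=\frac{\beta^2(\lambda-1)^2+\gamma^2(\lambda-2)^2}{\alpha^2}+\delta^2\gamma^2>0.
\end{align*}
The following statement contains all the assertions of \cite[Theorem 2.1]{gm}.

\begin{theorem}[Gaunt and Merkle]\label{thm}
Let $M$ be the mode of the $GH(\lambda,\alpha,\beta,\delta,0)$ distribution, where $0<\beta<\alpha$.

\medskip

\noindent (i) Suppose that $\delta>0$ or $\lambda>1$. Then
\begin{align}
b_{3/2}<M&<b_{1/2},\label{m1}\\
\sgn(b_1-M)&=\sgn(\lambda-1),\label{m2}\\
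\sgn\big(M-\theta[\lambda-1+\sqrt{\Delta}\,]\big)&=\sgn(\lambda-2).\label{m3}
\end{align}
In the remaining case $\delta=0$, $0<\lambda\leq1$, we have $M=0$. In particular, it is then still true that $M<b_{1/2}$ if $\lambda>1/2$, and that $M=b_1$ if $\lambda=1$.

\medskip

\noindent (ii) The ratio of the two bounds in (\ref{m1}) tends to $1$ as $\lambda\to\infty$ or $\delta\to\infty$, the other parameters being fixed. For fixed $\lambda$, $\delta$ and $\theta$, as $\sigma\to\infty$,
\begin{equation}\label{large}
M\sim\begin{cases}
\theta(2\lambda-3), & \lambda>3/2,\ \delta\geq0,\\
\theta/\log\sigma, & \lambda=3/2,\ \delta\geq0,\\
c_\lambda\theta(\delta/\sigma)^{3-2\lambda}, & 1/2<\lambda<3/2,\ \delta>0,\\
\theta(\delta/\sigma)^2/(1-2\lambda), & \lambda<1/2,\ \delta>0,
\end{cases}
\end{equation}
where $c_\lambda=2^{2\lambda-2}\Gamma(\lambda-\frac12)/\Gamma(\frac32-\lambda)$, and, as $\sigma\downarrow0$,
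\begin{equation}\label{small}
M\sim2\theta(\lambda-1),\quad \lambda>1,\ \delta=0.
\end{equation}
Finally, the constants $3/2$, $1/2$ and $1$ are best possible. That is, $b_a<M$ fails for some parameter values if $a<3/2$; $M<b_a$ fails for some parameter values with $\delta>0$ if $a>1/2$; and $M<b_a$ fails for some parameter values with $\lambda>1$ if $a>1$. In each case the failure occurs within the range of validity of (\ref{m1}).
\end{theorem}

\begin{proof}
(i) By (\ref{LK}), $p(x)$ is a constant multiple of $\e^{\beta x}L_{\alpha^2,\delta^2+x^2}(\lambda-1/2)$. Differentiating under the integral sign gives
\begin{equation}\label{score}
\frac{p'(x)}{p(x)}=\beta-x\,\frac{L_{\alpha^2,\delta^2+x^2}(\lambda-3/2)}{L_{\alpha^2,\delta^2+x^2}(\lambda-1/2)},\quad \delta^2+x^2>0.
\end{equation}
This is positive for $x<0$. If $\delta>0$, it is also positive at $x=0$, so $M>0$. If $\delta=0$ and $x>0$, it equals $\beta-\alpha/R(\alpha x)$, where $R=K_{\lambda-1/2}/K_{\lambda-3/2}$. For $\lambda\leq1$ this is negative by (\ref{R1}), so $M=0$. For $\lambda>1$ it tends to $\beta$ as $x\downarrow0$ by (\ref{R0}), so $M>0$.

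From now on let $\delta>0$ or $\lambda>1$, so that $M>0$ and $p'(M)=0$. Set
\[
A=\frac{\alpha^2M}{\beta},\qquad B=\frac{\beta(\delta^2+M^2)}{M},\qquad L=L_{A,B}.
\]
By (\ref{score}), and (\ref{scale}) with $c=M/\beta$, the equation $p'(M)=0$ reads
\begin{equation}\label{bal}
L(\lambda-1/2)=L(\lambda-3/2).
\end{equation}
Put $y=M/\theta$ and $\kappa=\lambda-(A-B)/2$. Since $\alpha^2-\beta^2=\gamma^2$, we have
\begin{equation}\label{quad}
2(\lambda-\kappa)=A-B=y-\delta^2\gamma^2/y,
\end{equation}
and solving for $y>0$ gives $M=b_\kappa$. The function $a\mapsto b_a$ is non-increasing, and is strictly decreasing where it is positive. Hence
\begin{equation}\label{compare}
\sgn(b_a-M)=\sgn(\kappa-a),\quad a\in\mathbb{R}.
\end{equation}

\emph{Proof of (\ref{m1}).} As $L$ is strictly convex, (\ref{bal}) implies that
\[
r:=\frac{L(\lambda+1/2)}{L(\lambda-1/2)}>1,\qquad q:=\frac{L(\lambda-5/2)}{L(\lambda-3/2)}>1.
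\]
Taking $s=\lambda-1/2$ and $s=\lambda-3/2$ in (\ref{parts}), and using (\ref{bal}), gives
\begin{equation}\label{rq}
Ar-B=2\lambda-1,\qquad A-Bq=2\lambda-3.
\end{equation}
Thus $2\lambda-3<A-B<2\lambda-1$, that is, $1/2<\kappa<3/2$. By (\ref{compare}), this is (\ref{m1}).

\emph{Proof of (\ref{m2}).} By (\ref{bal}), Lemma \ref{lem} applies with $\nu=\lambda-1$. It gives $\sgn(\kappa-1)=\sgn(\lambda-1)$, which by (\ref{compare}) is (\ref{m2}).

\emph{Proof of (\ref{m3}).} By the definition of $q$, the function $L_{A/q,Bq}(s)=q^sL(s)$ takes equal values at $\lambda-3/2$ and $\lambda-5/2$. So, by Lemma \ref{lem} with $\nu=\lambda-2$ and by (\ref{rq}), the number $2\lambda-4-A/q+Bq=A-1-A/q$ has the sign of $\lambda-2$. Multiplying by $Bq=A-2\lambda+3>0$, we see that so does
\begin{equation}\label{Q}
Q:=(A-1)(A-2\lambda+3)-AB=A(A-B-2\lambda+2)+2\lambda-3.
\end{equation}
Substituting $A=\alpha^2y/\gamma^2$ and (\ref{quad}) gives
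\[
Q=\frac{\alpha^2}{\gamma^2}\big[(y-\lambda+1)^2-\Delta\big].
\]
If $\lambda<2$, then $Q<0$, and so $y<\lambda-1+\sqrt\Delta$. If $\lambda\geq2$, then $y\geq A-B>2\lambda-3\geq\lambda-1$, and so $y-\lambda+1-\sqrt\Delta$ has the sign of $Q$. This proves (\ref{m3}).

\medskip

\noindent (ii) The first assertion holds because $0\leq b_{1/2}-b_{3/2}\leq2\theta$, while $b_{3/2}\to\infty$ in either limit. For the others, put $z=\sqrt{AB}=\alpha\sqrt{\delta^2+M^2}$. By (\ref{LK}), equation (\ref{bal}) says that $R(z)=\sqrt{A/B}$, or equivalently
\begin{equation}\label{AB}
A=zR(z),\qquad B=z/R(z).
\end{equation}

Let $\sigma\to\infty$. Then $\alpha^2/\gamma^2=1+\theta^2/\sigma^2\to1$, so $\alpha\sim1/\sigma$. Also $M$ is bounded, by (\ref{m1}). Hence $z\to0$ and
\begin{equation}\label{Mz}
M=\theta A\gamma^2/\alpha^2\sim\theta zR(z).
\end{equation}
We now read off (\ref{large}) from (\ref{R0}). The case $\lambda>3/2$ is immediate. In the other cases (\ref{Mz}) and (\ref{R0}) show that $M\to0$. If $\delta>0$, it follows that $z\sim\delta/\sigma$, which gives the stated forms. If $\delta=0$ and $\lambda=3/2$, then $\sigma z\sim M\sim\theta/\log(1/z)$. Taking logarithms gives $\log(1/z)\sim\log\sigma$, and again $M\sim\theta/\log\sigma$.

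Next let $\delta=0$, $\lambda>1$ and $\sigma\downarrow0$. Then $R(z)=\alpha/\beta=\sqrt{1+\sigma^2/\theta^2}\to1$. By (\ref{R1}) and (\ref{R0}), the continuous function $R$ exceeds $1$ on $(0,\infty)$ and tends to $\infty$ at $0$, so $z\to\infty$. Now (\ref{quad}), (\ref{AB}) and (\ref{Rinf}) give
\[
M/\theta=A-B=z\big(R(z)-1/R(z)\big)\to2(\lambda-1),
\]
which is (\ref{small}).

In this last limit $\kappa\to1$. As $\sigma\to\infty$ with $\delta>0$, (\ref{AB}) and (\ref{R0}) show that $(A,B)\to(2\lambda-3,0)$ if $\lambda>3/2$, and that $(A,B)\to(0,1-2\lambda)$ if $\lambda<1/2$. Thus $\kappa\to3/2$ and $\kappa\to1/2$, respectively. By (\ref{compare}), these three limits show that the constants $1$, $3/2$ and $1/2$ are best possible.
\end{proof}

\subsection{Further results and comments}\label{further}

The inequality in Lemma \ref{lem} is Segura's \cite{segura}, in different variables. Indeed, let $z>0$ and $\rho=K_{\nu+1/2}(z)/K_{\nu-1/2}(z)$. By (\ref{LK}), the pair $(A,B)=(z\rho,z/\rho)$ satisfies the hypothesis of the lemma. For $\nu>0$ we obtain $z(\rho-1/\rho)<2\nu$, that is,
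\[
\frac{K_{\nu+1/2}(z)}{K_{\nu-1/2}(z)}<\frac{\nu+\sqrt{\nu^2+z^2}}{z}.
\]
So this bound can be proved for one value of $z$ at a time, without differentiating in $z$.

In \cite[Section 2.4]{gm} it is described as an algebraic accident that the ratio bounds lead to inequalities which can be solved for $M$. Equation (\ref{quad}) gives the reason. The inequalities (\ref{m1}) and (\ref{m2}) concern only the difference $A-B$, in which the term $\beta M$ contributed by the normal kernel to both $A$ and $B$ cancels. What remains involves only the parameters $\gamma$ and $\delta$ of the mixing density, which is proportional to $w^{\lambda-1}\e^{-(\gamma^2w+\delta^2/w)/2}$. In particular, $b_1/\beta$ is the mode of that density.

The GH family also includes the limiting case $\beta=\alpha>0$, $\lambda<0$, $\delta>0$, in which $\theta$ is undefined. The arguments that locate $\kappa$ and give the sign of (\ref{Q}) do not use $\gamma>0$, so here $1/2<\kappa<1$ and $Q<0$. Since now $A=\beta M$ and $A-B=-\beta\delta^2/M$, we obtain the limiting form of part (i):
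\[
\frac{\beta\delta^2}{2-2\lambda}<M<\min\bigg\{\frac{\beta\delta^2}{1-2\lambda},\ \frac{\beta^2\delta^2+3-2\lambda}{\beta(2-2\lambda)}\bigg\}.
\]

Lastly, (\ref{Mz}) requires no prior assumption on the form of the leading term of $M$, and it also settles the two cases with $M>0$ that are absent from (\ref{large}). Let $\sigma\to\infty$ with $\lambda$, $\delta$ and $\theta$ fixed. If $\lambda=1/2$ and $\delta>0$, then $z\sim\delta/\sigma$ as before, and $M\sim\theta(\delta/\sigma)^2\log\sigma$. If $1<\lambda<3/2$ and $\delta=0$, then $M\sim c_\lambda\theta(M/\sigma)^{3-2\lambda}$, and so $M\sim(c_\lambda\theta\sigma^{2\lambda-3})^{1/(2\lambda-2)}$.

\appendix

\section{Modified Bessel functions}\label{app}

For $z>0$ and $\nu\in\mathbb{R}$ we have \cite[10.32.9]{nist}
\[
K_\nu(z)=\int_0^\infty\e^{-z\cosh t}\cosh(\nu t)\dd t.
\]
The substitution $w=\sqrt{B/A}\,\e^t$ therefore gives
\begin{equation}\label{LK}
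L_{A,B}(s)=2(B/A)^{s/2}K_s\big(\sqrt{AB}\big).
\end{equation}
The integral also shows that $K_\nu(z)$ is even in $\nu$ and strictly increasing in $|\nu|$. Hence the ratio $R(z)=K_{\lambda-1/2}(z)/K_{\lambda-3/2}(z)$ satisfies
\begin{equation}\label{R1}
\sgn(R(z)-1)=\sgn(\lambda-1).
\end{equation}
As $z\downarrow0$, we have $K_\nu(z)\sim2^{|\nu|-1}\Gamma(|\nu|)z^{-|\nu|}$ for $\nu\neq0$, and $K_0(z)\sim\log(1/z)$ \cite[10.30.2, 10.30.3]{nist}. On dividing, and with $c_\lambda$ as in Theorem \ref{thm},
\begin{equation}\label{R0}
zR(z)\sim\begin{cases}
2\lambda-3, & \lambda>3/2,\\
1/\log(1/z), & \lambda=3/2,\\
c_\lambda z^{3-2\lambda}, & 1/2<\lambda<3/2,\\
z^2\log(1/z), & \lambda=1/2,\\
z^2/(1-2\lambda), & \lambda<1/2.
\end{cases}
\end{equation}
As $z\to\infty$, we have $K_\nu(z)=\sqrt{\pi/(2z)}\,\e^{-z}\big(1+(4\nu^2-1)/(8z)+O(z^{-2})\big)$ \cite[10.40.2]{nist}, and so
\begin{equation}\label{Rinf}
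R(z)=1+\frac{\lambda-1}{z}+O(z^{-2}).
\end{equation}

\end{document}
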